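# Maximal Initial Learning Rates in One-Hidden-Layer ReLU Networks Can Scale as Width$^{-1/2}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Iyer, Hanin and Rolnick observed that the maximal initial learning rate $\eta^*$ of a Kaiming-initialized ReLU network decays with network size at an exponent below one. Their bound on the sharpness $\lambda_1$ accounts only for exponent one. We prove that $\eta^*$ can exceed $2/\lambda_1$ by a power of the width. We consider bias-free networks with one hidden layer of width $n$, trained by full-batch gradient descent on the squared loss, with accuracy measured on the training set and no limit on the number of steps. For a sufficiently large fixed set of orthogonal inputs, with probability close to one, $\eta^*$ has order $n^{-1/2}$ while $2/\lambda_1$ has order $n^{-1}$. The successful learning rates do not form an interval. At $\eta=n^{-\alpha}$ the loss tends to zero for $\alpha\in(\frac12,\frac35)\cup(\frac23,\frac57)\cup(\frac34,\frac79)\cup\cdots$, and every neuron dies for $\alpha$ in the open gaps between these bands. For any fixed linearly independent inputs of equal norm with nonnegative inner products, the $k$-th band occurs with limiting probability tending to one as $k$ grows.

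## 1 Introduction

The usual guide to the largest workable learning rate is the sharpness $\lambda_1$, the top eigenvalue of the loss Hessian. For ReLU networks at initialization, Iyer et al. (2023) proved $\mathbb E|\lambda_1|=O(\text{depth}\times\text{width})$, which points to learning rates of order $(\text{depth}\times\text{width})^{-1}$. Their experiments instead gave $\eta^*\propto(\text{depth}\times\text{width})^{-\alpha}$ with $\alpha$ near $0.7$. They suggested that the ratio of the largest stable learning rate to $1/\lambda_1$ might itself grow with the architecture, and they left the origin of $\alpha<1$ open.

We ask how far above the curvature bound the learning rate can go. For one hidden layer and the squared loss, we obtain the following results. The inputs are fixed, linearly independent, of equal norm and nonnegatively correlated, and all statements concern the training set.

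- In §4 we identify alternating bands of learning rates, all polynomially larger than $2/\lambda_1$. In one family of bands the loss tends to zero, and in the other the whole network dies. Each band requires a sign condition on the initial residual, and the top band has one further restriction (Theorem 1).
- Let the input layer be trained at rate $\kappa\eta$, where $1/n\ll\kappa\le1$. Under a sign condition and a fixed cap on $\eta$, we prove
$$\eta^*\asymp\kappa^{-1/4}n^{-1/2}$$
when $\kappa$ is small or the inputs are orthogonal. For many orthogonal inputs, the sign condition holds with probability close to one and the cap is unnecessary (Theorem 2).
- On that orthogonal example, a bisection search for $\eta^*$ can return any of the exponents $\frac12,\frac23,\frac34,\dots$. The answer depends on which failing learning rate is used as the upper bracket (Corollary 2).

The mechanism is a nearly complete extinction of neurons. A few unstable steps align the output weights with the activations, and the next step switches off every aligned neuron. A vanishing fraction of neurons escape, because their activations are too small to overwrite their initial output weights. These survivors have low enough curvature to fit the data.

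## 2 Related Work

Karakida et al. (2019) related the largest convergent learning rate to the inverse of depth times width through the Fisher information. Lewkowycz et al. (2020) discovered the catapult phase, in which the loss first grows and then converges. They proposed a maximal learning rate $c_{\rm act}/\lambda$, where $\lambda$ is the top eigenvalue of the tangent kernel. They derived $c_{\rm act}=4$ for a linear model and conjectured $c_{\rm act}\approx12$ for ReLU networks.

Zhu et al. (2022) proved a catapult for the quadratic approximation of a shallow ReLU network. Meltzer et al. (2023) treated the ReLU network itself, on one example, up to $4/\lambda$, and observed increasing sparsity beyond that point. Gess and Heydecker (2026) studied loss spikes of SGD in shallow networks. Nguyen et al. (2026) obtained catapults at arbitrarily large steps for a three-parameter ReLU classifier with a margin-based loss.

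Sohl-Dickstein (2024) found numerically that the boundary of trainability can be fractal, and Liang and Montúfar (2025) studied such behavior in matrix factorization. Galli et al. (2026) observed bias-free networks collapsing to zero under large steps. The bands found here are coarse: each spans a power of the width.

Our convergence proof borrows three ideas. These are the approximate balancedness of homogeneous layers (Du et al., 2018), the use of a weight norm as a Lyapunov function (Lewkowycz et al., 2020; Meltzer et al., 2023), and the exponential dependence of weights on the accumulated residual in diagonal linear networks (Woodworth et al., 2020).

The closest work on width exponents is Haas et al. (2025), who study the same parametrization over a fixed number of steps. With at least two hidden layers, they show that cross-entropy keeps activations stable up to $\eta\asymp n^{-1/2}$, whereas the squared loss is unstable at $\eta\asymp n^{-\alpha}$ for every $\alpha<1$. From a two-layer linear model they conclude that catapults do not improve on $O(1/n)$. We show that with ReLU and one hidden layer they do. To our knowledge, this is the first proof that a wide network with standard initialization reaches zero squared loss while $\eta\lambda_1\to\infty$. In particular, no width-independent $c_{\rm act}$ exists in our setting.

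## 3 Preliminaries

### 3.1 Training Setup

A dataset $(x_i,y_i)_{i\le m}$ is *admissible* if

- the $x_i\in\mathbb R^{n_0}$ are linearly independent, with $|x_i|^2=n_0$ and $\langle x_i,x_{i'}\rangle\ge0$;
- the labels lie in $\{\pm1\}$ and both values occur.

Linearly independent images with nonnegative pixels qualify after normalization. The dataset stays fixed as $n\to\infty$. The network and loss are
$$f(x)=\sum_{j=1}^nW^{(2)}_j\,\sigma\big(\langle W^{(1)}_j,x\rangle\big),\qquad \mathcal L=\frac1{2m}\sum_{i=1}^m\big(f(x_i)-y_i\big)^2,$$
where $\sigma(z)=\max(z,0)$ and $\sigma'(0)=0$. The initial weights are independent centered Gaussians, with variance $2/n_0$ in the input layer and $2/n$ in the output layer.

Gradient descent uses learning rate $\eta$ for $W^{(2)}$ and $\kappa\eta$ for $W^{(1)}$. The multiplier $\kappa\in(0,1]$ may depend on $n$, subject to $n\kappa\to\infty$. Ordinary gradient descent has $\kappa=1$, and Iyer et al. use $\kappa=10^{-2}$.

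Training *converges* if $\mathcal L\to0$. A neuron is *active* if its pre-activation is positive on some training input. The network is *dead* if no neuron is active. A dead network outputs zero on the training set and never moves again.

### 3.2 The Maximal Initial Learning Rate

The accuracy is the fraction of $i$ with $y_if(x_i)>0$. Fix a threshold that is at most $1$ and exceeds the frequency of the majority label. A learning rate *succeeds* if the accuracy reaches this threshold at some step $t\ge1$. Following Iyer et al., $\eta^*$ is the supremum of the successful learning rates up to a cap $\bar\eta$, the upper limit of their search. Unlike them, we use training accuracy and do not fix the number of epochs. Our bounds hold for every such threshold.

### 3.3 The Alignment Time

Let $G_{ii'}=\langle x_i,x_{i'}\rangle/n_0$, and let $K=\mathbb E[\sigma(z)\sigma(z)^\top]$ for $z\sim\mathcal N(0,2G)$. Since $z$ has a positive density, $K$ is positive definite and has positive entries. Call a vector *one-signed* if its entries are all positive or all negative. For the initial residual $r=(f(x_i)-y_i)_i$, put
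$$\tau=\min\{t\ge0:\ K^tr\text{ is one-signed}\}.$$
Then $K^tr$ is one-signed for every $t\ge\tau$.

By the central limit theorem, $r$ converges in law to $\mathcal N(-y,2K)$. By Perron–Frobenius, $\tau$ is finite unless $r$ is orthogonal to the top eigenvector of $K$. Hence, for every admissible dataset,
$$\lim_{k\to\infty}\lim_{n\to\infty}\mathbb P(\tau\le k-1)=1.$$
Also, $\mathbb P(\tau=1)$ has a positive limit, because $\tau=1$ for all $r$ near $(1,\dots,1,-\epsilon)$ when $\epsilon>0$ is small.

## 4 Learning Rates Beyond the Sharpness Bound

We first give the simplest consequence of our theorems.

**Corollary 1 (Informal).** *Train a wide one-hidden-layer network by ordinary gradient descent on a large fixed admissible set of orthogonal inputs. With probability close to one, $\eta^*\asymp n^{-1/2}$ and $\lambda_1\asymp n$. Between $n^{-1}$ and $n^{-1/2}$, bands of convergence alternate with bands in which the network dies.*

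### 4.1 Formal Statements

Write
$$R=\frac{n\eta}{m},\qquad N=\frac{n}{\sqrt{\kappa n_0}}.$$

**Theorem 1.** *Fix an admissible dataset, an integer $k\ge2$ and $\delta>0$. There are $c,C>0$, depending only on these, such that for all large $n$ the following holds with probability at least $1-\delta$. If $\tau\le k-1$, then (a) and (b) hold simultaneously for all $\eta$.*

*(a) Suppose*
$$CN^{1/(k+1/2)}\le R\le cN^{1/k}.$$
*If $k=2$, suppose also that the inputs are orthogonal or that $R\ge C\sqrt n$. Then training converges. From step $k+1$ on, at most $Cn^{3/2}R^{-k}$ neurons are active, and the accuracy is below $1$ on at most $(N/R)^2$ steps.*

*(b) Suppose*
$$CN^{1/k}\le R\le cN^{1/(k-1/2)}.$$
*Then the network is dead at step $k+1$. If moreover $\tau\le1$, then $\eta$ does not succeed.*

**Theorem 2.** *Fix an admissible dataset, $\delta>0$ and a finite cap $\bar\eta$. There are $c,C,\kappa_0>0$ such that for all large $n$ the following hold with probability at least $1-\delta$.*

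*(a) The initial sharpness satisfies $cn\le\lambda_1\le Cn$.*

*(b) If $\tau=1$, and either $\kappa\le\kappa_0$ or the inputs are orthogonal, then*
$$c\,\kappa^{-1/4}n^{-1/2}\le\eta^*\le C\,\kappa^{-1/4}n^{-1/2},$$
*and training converges at a learning rate in this range.*

*(c) If $\tau=1$ and the input layer is instead frozen, then $c/n\le\eta^*\le C/n$.*

*If the inputs are orthogonal and $m\ge m_0(\delta)$, then the event can be chosen so that $\tau=1$ on it, and one may take $\bar\eta=\infty$.*

In this setting, slowing the input layer raises $\eta^*$, while freezing it lowers $\eta^*$ by a power of $n$.

**Corollary 2 (Precise Statement of Corollary 1).** *Fix $\delta>0$, an admissible dataset with $m\ge m_0(\delta/2)$ orthogonal inputs, $\kappa=1$, an integer $k\ge2$ and an exponent $\alpha$. For all large $n$, with probability at least $1-\delta$:*

1. *Without any cap, $\eta^*\asymp n^{-1/2}$ and $\eta^*\lambda_1\asymp\sqrt n$.*
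2. *If $\frac1{k+1/2}<1-\alpha<\frac1k$, training at $\eta=n^{-\alpha}$ converges.*
3. *If $\frac1k<1-\alpha<\frac1{k-1/2}$, the network dies at $\eta=n^{-\alpha}$ without succeeding. Bisection on $[0,n^{-\alpha}]$, run for at least $\log_2n$ iterations, returns a value of order $n^{-1+1/k}$.*

Here bisection is Algorithm 1 of Iyer et al. with the success criterion of §3.2. It tests the midpoint, keeps the upper half after a success and the lower half after a failure, and returns the last success.

*Proof.* Apply both theorems with $\delta/2$. Since $N\asymp n$ and $R\asymp n^{1-\alpha}$, only the claim about bisection needs an argument. The search halves the learning rate until its first success. The band in Theorem 1(a) spans more than a factor of two, so this success occurs within $\log_2n$ iterations, at some $R\ge cN^{1/k}/2$. Later successes are larger. By Theorem 1(b), every success in the search interval has $R<CN^{1/k}$. ∎

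### 4.2 Proof Outline for Theorems 1 and 2

Full details are in the Appendix. The steps are as follows.

1. For $k$ steps, the residual is multiplied by approximately $-RK$ at each step. It becomes one-signed and alternates in sign (Lemma 2).
2. A large one-signed residual followed by a much larger one of the opposite sign kills every neuron (Lemma 3). This gives Theorem 1(b) and the upper bound on $\eta^*$.
3. If only one step is large, a thin layer of neurons survives. For each input, it contains many neurons that are active on that input alone and can develop an output weight of either sign (Lemma 4).
4. These neurons grow exponentially in the accumulated residual, so the accumulated residual is at most logarithmic. An identity for the norm of the output weights then makes the squared residuals summable (Lemma 5). This step needs no control of how the other survivors switch on and off.

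## 5 Conclusion

For a one-hidden-layer ReLU network on a large fixed set of orthogonal inputs, the maximal initial learning rate typically exceeds $2/\lambda_1$ by a factor of order exactly $\sqrt n$. A learning rate of that order still drives the squared loss to zero. Exponents below one are therefore compatible with global convergence, and one failed run does not certify an upper bound on $\eta^*$.

The results have several limitations. First, they concern one hidden layer and full-batch training on a fixed dataset. They do not derive the exponents that Iyer et al. measured in deep networks. Second, they make no claim about held-out data, since a neuron that is inactive on the training set may be active elsewhere. Third, we prove the matching upper bound only when $\tau=1$, and we do not resolve constant-factor windows at the band edges. It would be interesting to know whether, for $\tau\ge2$, the largest convergent learning rate has exponent $1-1/(\tau+1)$. Theorem 1 supplies the lower bound.

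## A Proof of Theorem 1

### A.1 Setup and Preparatory Lemmas

Let $z_j\in\mathbb R^m$ collect the pre-activations of neuron $j$ on the training inputs, and let $u_j=\sigma(z_j)$. Put
$$\gamma=\sqrt{\kappa n_0},\quad h=\frac Rn,\quad a_j=\gamma W^{(2)}_j,\quad s=h\gamma\big(f(x_i)-y_i\big)_i,\quad b=h\gamma y.$$
With primes denoting the next step, gradient descent reads
$$a_j'=a_j-\langle s,u_j\rangle,\qquad z_j'=z_j-a_j\,G\big(s\odot\mathbf 1_{z_j>0}\big),\qquad s+b=h\sum_ja_ju_j.\tag{1}$$
The matrix $G$ has unit diagonal, entries in $[0,1]$ and norm at most $m$. Inactive neurons never move. A neuron that is active on $x_i$ alone satisfies
$$z_{ji}'\pm a_j'=(1\mp s_i)(z_{ji}\pm a_j).\tag{2}$$

Initially $z_j(0)\sim\mathcal N(0,2G)$ and $a_j(0)=\iota g_j$, where the $g_j$ are standard Gaussians and $\iota=\gamma\sqrt{2/n}$. We have $\iota\to0$, $n\iota\to\infty$ and $N\ge n/\sqrt{n_0}$. Define
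$$p_j=|u_j(0)|_1,\qquad d_j=|a_j(0)|,\qquad \omega_t=\frac{R^{t+1}}N,\qquad q_t=\omega_{t-1}\omega_{t-2}\qquad(t\in\mathbb Z).$$
Thus $s(0)=\omega_0r$ and $b=\omega_0y$.

**Lemma 1.** *There is $B\ge1$, depending only on the dataset, $k$ and $\delta$, such that for large $n$ the following hold at initialization with probability at least $1-\delta$.*

- **(I1)** *$1/B\le|(K^tr)_i|\le B$ for all $i$ and $0\le t\le k$.*
- **(I2)** *$\frac1n\sum_j(g_j^2+p_j^2)\le B$ and $\|\frac1n\sum_ju_ju_j^\top-K\|\le B/\sqrt n$.*
- **(I3)** *For every $x\ge\iota$, $\ \sum_j(1+g_j^2+|z_j|^2)\mathbf 1\{0<p_j\le x|g_j|\}\le Bnx$.*
- **(I4)** *For each $i$ and each sign, at least $n\iota/B$ neurons have $\pm g_j\in[4,5]$, $z_{ji}\in[\iota,2\iota]$, and $z_{ji'}\in[-2,-1]$ for all $i'\ne i$.*

*Proof.* Each $(K^tr)_i$ has a nondegenerate Gaussian limit, which gives (I1). Markov's and Chebyshev's inequalities give (I2).

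The indicator in (I3) is at most $\sum_i\mathbf 1\{0<z_{ji}\le x|g_j|\}$. Integrating against the Gaussian density shows that the first and second moments of each summand are $O(x)$. For $B$ large, Chebyshev's inequality therefore gives the bound $Bnx/2$ at a given $x$, except with probability $O(1/(nx))$. Summing over $x=2^l\iota$ for $l\ge0$ gives a total failure probability $O(1/(n\iota))\to0$. Monotonicity covers the remaining $x$.

Each count in (I4) is binomial with mean of order $n\iota\to\infty$, so it exceeds half its mean with probability tending to one. ∎

From now on we work on this event. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the dataset, $k$ and $B$. They do not depend on $n,\eta,\kappa,t$, or on the constants $c\le1\le C$ of the theorem, which are chosen last.

Changing the signs of all $a_j$ and of $y$ preserves (1) and (I1)–(I4). We use this symmetry to fix the sign of a one-signed residual.

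**Lemma 2.** *There is $\epsilon>0$ with the following property for large $n$. Let $1\le t_0\le k$, and suppose that $1/R$, $q_{t_0}$ and $\iota\omega_{t_0-1}$ are at most $\epsilon$. Then for $0\le t\le t_0$,*
$$\big|s(t)/\omega_t-(-K)^tr\big|\le\frac1{2B},\tag{3}$$
$$|a_j(t)-a_j(0)|\lesssim\omega_{t-1}p_j+q_td_j,\qquad|z_j(t)-z_j(0)|\lesssim\omega_{t-1}d_j+q_tp_j.\tag{4}$$

*Proof.* We prove (4), together with (3) with right side $O(\epsilon)$, by induction. The constants are independent of $\epsilon\le1$. They may grow at each step, but there are at most $k$ steps. The case $t=0$ is immediate.

Assume both bounds at some $t<t_0$. Then
$$|s(t)|\lesssim\omega_t,\qquad|u_j(t)|\lesssim p_j+\omega_{t-1}d_j,\qquad|a_j(t)|\lesssim d_j+\omega_{t-1}p_j.$$
Substituting in (1) gives (4) at $t+1$. Equation (1) also gives
$$s(t+1)=s(t)-h\sum_ju_j(t)u_j(t)^\top s(t)+h\sum_ja_j(t+1)\big(u_j(t+1)-u_j(t)\big).$$
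The first term on the right is $O(\omega_{t+1}/R)$. By (I2), (4) and Cauchy–Schwarz, $\frac1n\sum_ju_j(t)u_j(t)^\top=K+O(\epsilon)$. Since $|u_j(t+1)-u_j(t)|\lesssim\omega_t|a_j(t)|$, the same tools bound the last term by a constant times
$$R\omega_t(\iota+\omega_t)(\iota+\omega_{t-1})\lesssim\epsilon\,\omega_{t+1}.$$
This completes the induction. Taking $\epsilon$ small gives (3). ∎

### A.2 Extinction

**Lemma 3.** *Suppose every entry of $s(t)$ is at least $1$. Then every neuron active at time $t+1$ has $a_j(t+1)<0$. If in addition every entry of $s(t+1)$ is at most $-|s(t)|_1$, the network is dead at time $t+2$.*

*Proof.* Take a neuron that is active at time $t+1$, and hence also at time $t$. Drop its index, and use primes for time $t+1$. We claim that $a'<0$ and $u_i'\le|s|_1|a'|$ for all $i$.

If $a\le0$, then $-a'=|a|+\langle s,u\rangle>0$, and $u_i'\le u_i+|a||s|_1\le|s|_1|a'|$.

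If $a>0$, no coordinate of $z$ increases. Any $i$ with $u_i'>0$ therefore has $u_i>0$, and
$$0<u_i'\le u_i-s_ia\le s_iu_i-a\le-a'.$$
This proves the claim.

Under the additional hypothesis, $a's_i'>0$ for all $i$. The next step then increases no coordinate, and it lowers each positive coordinate by at least $|a'||s_i'|\ge u_i'$. ∎

### A.3 The Surviving Neurons

In this subsection and the next, assume the hypotheses of Theorem 1(a). Put
$$T=k+1,\qquad v=\omega_{k-1}=R^k/N,\qquad\rho=R\iota.$$
Then $R\to\infty$, and
$$v\le c,\qquad Rv^2\ge C,\qquad\rho^2=\frac{2\gamma R^2}{N}\lesssim v,\qquad\frac\rho v=\frac{\sqrt{2n}}{R^{k-1}},\qquad|b|\asymp\frac\rho{\sqrt n}.\tag{5}$$
Let $S$ be the set of neurons active at time $T$.

**Lemma 4.** *For $c$ small and $C$ large,*
$$h\sum_{j\in S}\big(1+|z_j(T)|^2\big)\lesssim\frac\rho v,\qquad h\sum_{j\in S}\big(a_j(T)^2+|u_j(T)|^2\big)\lesssim\frac{\rho^3}v.\tag{6}$$
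*Moreover, for each $i$ there is $S_i\subset S$ with $h|S_i|\gtrsim\rho$ such that every $j\in S_i$ satisfies*
$$0<z_{ji}(T)\pm a_j(T)\asymp\rho v,\qquad z_{ji'}(T)\le-\tfrac12\quad(i'\ne i).\tag{7}$$

*Proof.* Lemma 2 applies with $t_0=k$, since $q_k=v^2/R\to0$ and $\iota v\to0$. Because $\tau\le k-1$, we may assume by (3), (I1) and symmetry that
$$0<-s_i(k-1)\asymp v,\qquad0<s_i(k)\asymp Rv\qquad\text{for all }i.$$
Use (4) at time $k-1$ followed by one step of (1) for $a_j$, and use (4) at time $k$ for $z_j$. This gives
$$\begin{aligned}a_j(k)&=a_j(0)-\langle s(k-1),u_j(0)\rangle+O\big((vp_j+d_j)/R\big),\\ z_j(k)&=z_j(0)+O(vd_j+p_j/R).\end{aligned}\tag{8}$$

Here $-\langle s(k-1),u_j(0)\rangle\asymp vp_j$. So there is a constant $C_1\ge1$ such that $vp_j>C_1d_j$ implies $a_j(k)\gtrsim vp_j$ and $|u_j(k)|\lesssim p_j$. For such a neuron, the next step raises no coordinate and lowers each positive coordinate by at least a constant times $Rv^2p_j$. For $C$ large, the neuron becomes inactive. Neurons with $p_j=0$ are inactive from the start. Hence
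$$j\in S\quad\Longrightarrow\quad0<p_j\le C_1\iota|g_j|/v.$$

For these neurons, (8) gives $|a_j(k)|\lesssim d_j$ and $|u_j(k)|\lesssim d_j/v$. One more step of (1), together with $1/v\le Rv$, gives
$$|a_j(T)|\lesssim\rho|g_j|,\qquad|z_j(T)-z_j(0)|+|u_j(T)|\lesssim\rho v|g_j|.$$
Now (I3) with $x=C_1\iota/v$ proves (6).

Let $S_i$ consist of the neurons in (I4) with $g_j\in[-5,-4]$, so that $h|S_i|\ge\rho/B$. For $c$ small and $n$ large, (8) gives
$$z_{ji}(k)\in[\tfrac12\iota,\tfrac52\iota],\qquad a_j(k)\in[-6\iota,-3\iota],\qquad z_{ji'}(k)\le-\tfrac34.$$
At time $k$, the quantity $z_{ji}+a_j$ is negative and $z_{ji}-a_j$ is positive, and both have size of order $\iota$. Since $s_i(k)\asymp Rv\ge\sqrt R\to\infty$, equation (2) makes both positive and of order $\rho v$. The other coordinates move by $O(\rho v)$, which is at most $\frac14$ for $c$ small. ∎

### A.4 Convergence of the Survivors

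**Lemma 5.** *For $c$ small and $C$ large, $\sum_{t\ge T}|s(t)|^2\le1$.*

*Proof.* Put $\Phi(z)=|\sigma(z)|^2$ if $G=I$, and $\Phi(z)=z^\top G^{-1}z$ otherwise. In both cases $|u|^2\le m\Phi(z)$, and (1) gives
$$\Phi(z')\le\Phi(z)-2a\langle s,u\rangle+ma^2|s|^2,\qquad a'^2=a^2-2a\langle s,u\rangle+\langle s,u\rangle^2.$$
For $t\ge T$ define
$$A_t=h\sum_{j\in S}a_j(t)^2,\qquad U_t=h\sum_{j\in S}\Phi(z_j(t)),\qquad V_t=\sum_{T\le t'<t}|s(t')|^2,\qquad X_t=\sum_{T\le t'<t}s(t').$$
Neurons outside $S$ stay inactive, so $s+b=h\sum_{j\in S}a_ju_j$. Summing over $S$ and using Cauchy–Schwarz, we obtain
$$A_{t+1}\le A_t-(2-mU_t)|s(t)|^2-2\langle b,s(t)\rangle,\tag{9}$$
$$U_{t+1}-A_{t+1}\le U_t-A_t+mA_t|s(t)|^2,\qquad|s(t)|\le|b|+\sqrt{mA_tU_t}.\tag{10}$$

*Initial bounds.* If $G=I$, then (5) and (6) give $U_T\lesssim\rho^3/v\lesssim\sqrt c$.

If $G\ne I$, then $U_T\lesssim\rho/v$, and this ratio can be made as small as we wish. For $k=2$ it is at most $\sqrt2/C$ by hypothesis. For $k\ge3$ it tends to zero, because $R^{k-1}\ge N^{4/7}$.

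In all cases we may thus assume $U_T\le1/(2m)$. Set $\Lambda=A_T+n^{1/4}|b|$. By (5) and (6),
$$\Lambda\lesssim\rho\,\big(\rho^2/v+n^{-1/4}\big)\lesssim\sqrt c,\tag{11}$$
so we may also assume $\Lambda\le1/(8m^2)$.

*Induction.* We show that at every time $t\ge T$,
$$A_t+V_t\le\Lambda,\quad\text{and for each }i\text{, every neuron of }S_i\text{ is active on }x_i\text{ alone.}\tag{12}$$
This holds at time $T$ by (7). Suppose it holds at times $T,\dots,t$. At all these times, (10) gives
$$U\le U_T+\Lambda+m\Lambda^2\le\frac1m,\qquad|s|\le\Lambda+\sqrt\Lambda\le\frac12.$$

Fix $i$. For $T\le t'\le t+1$, put
$$P^\pm(t')=\prod_{T\le t''<t'}\big(1\mp s_i(t'')\big)>0,\qquad\ell(t')=\rho v\max_\pm P^\pm(t').$$
By (2), every $j\in S_i$ satisfies
$$z_{ji}(t')\pm a_j(t')=P^\pm(t')\big(z_{ji}(T)\pm a_j(T)\big).$$
Adding the two identities and using (7) gives $0<z_{ji}(t')\asymp\ell(t')$. Multiplying them and using $P^+P^-\le1$ gives $z_{ji}(t')^2-a_j(t')^2\lesssim\rho^2v^2$.

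Some $j\in S_i$ has $a_j(t)^2\le A_t/(h|S_i|)\lesssim\Lambda/\rho$. Since $\ell(t+1)\le\frac32\ell(t)$, the bound (11) yields
$$\ell(t+1)^2\lesssim\rho^2v^2+\Lambda/\rho\lesssim\rho^2/v+n^{-1/4}\lesssim1.\tag{13}$$

For $|x|\le\frac12$ we have $\log(1+x)\ge x-x^2$. Also $V_{t+1}\le\Lambda+\frac14$ and $\rho v\ge\iota\ge1/n$. Therefore
$$|(X_{t+1})_i|\le V_{t+1}+\log\frac{\ell(t+1)}{\rho v}\lesssim\log n.$$
This holds for every $i$, with a constant independent of $t$. Summing (9) with $mU\le1$ gives, for large $n$,
$$A_{t+1}+V_{t+1}\le A_T+2|b||X_{t+1}|\le\Lambda.$$

It remains to check the other coordinates of $j\in S_i$. For $i'\ne i$, equation (1) gives
$$z_{ji'}(t+1)=z_{ji'}(T)+G_{i'i}\big(z_{ji}(t+1)-z_{ji}(T)\big)\le-\tfrac12+G_{i'i}\,z_{ji}(t+1).$$
This is negative if $G=I$. Otherwise $\rho^2/v\lesssim\rho/v$ is as small as we wish, so (13) gives $z_{ji}(t+1)<\frac12$, and it is again negative. This proves (12) at time $t+1$.

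Hence $V_t\le\Lambda\le1$ for all $t$. ∎

### A.5 Completion of the Proof of Theorem 1

**Part (a).** The residual at time $t$ is $s(t)/\omega_0$, so Lemma 5 gives $\mathcal L\to0$. A step with a misclassified input has $|s(t)|\ge\omega_0=R/N$, so there are at most $(N/R)^2$ such steps from time $T$ on. By (5) and (6), $|S|\lesssim\rho/(hv)=\sqrt2\,n^{3/2}R^{-k}$.

**Part (b).** Now $\omega_{k-1}\ge C$, $q_k=R^{2k-1}/N^2\le c$ and $R\le N^{2/3}$. Hence
$$(\iota\omega_{k-1})^2=\iota^2Rq_k\le2\gamma^{4/3}n^{-1/3}\to0,$$
and Lemma 2 applies with $t_0=k$ once $c\le\epsilon$. Up to symmetry, for all $i$,
$$\frac{\omega_{k-1}}{2B}\le s_i(k-1)\le2B\omega_{k-1},\qquad s_i(k)\le-\frac{R\omega_{k-1}}{2B}.$$
For $C\ge2B$ and $n$ large, Lemma 3 shows that the network is dead at step $k+1$.

Suppose also that $\tau\le1$. For $1\le t\le k$, (3) shows that $s(t)$ is one-signed, with entries of size at least $\omega_1/(2B)>\omega_0$. The output vector $(s(t)+b)/\omega_0$ is then one-signed at these steps, and it is zero afterwards. So the accuracy at steps $t\ge1$ never exceeds the frequency of the majority label. ∎

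## B Proof of Theorem 2

We use Appendix A with $k=2$ and with $\delta/3$ in place of $\delta$. The laws of large numbers invoked below cost a further probability $o(1)$.

### B.1 Sharpness and the Frozen Input Layer

The Hessian is
$$\frac1m\sum_i\Big(\nabla f(x_i)\nabla f(x_i)^\top+r_i\nabla^2f(x_i)\Big).$$
Its output-layer block has the same top eigenvalue as $\frac1m\sum_ju_ju_j^\top$, which has order $n$ by (I2). So $\lambda_1\gtrsim n$. Conversely, $|\nabla f(x_i)|^2\lesssim n$ by (I2), and $\nabla^2f(x_i)$ is block diagonal over neurons with norm at most $\sqrt{n_0}$. Together with (I1), this proves (a).

With a frozen input layer, the residual at step $t$ is $(I-R\hat K)^tr$, where $\hat K=\frac1n\sum_ju_ju_j^\top$. It tends to zero when $R$ is a small constant.

Suppose instead that $\tau=1$ and $R$ exceeds a large constant. By (I1) and (I2), $(R\hat K-I)r$ is one-signed, with entries of size at least $2$. The matrix $R\hat K-I$ has nonnegative entries and diagonal at least $1$, so it preserves this property. The outputs are therefore one-signed at every step $t\ge1$. This proves (c), with or without a cap.

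### B.2 The Bounds on $\eta^*$

For the lower bound, apply Theorem 1(a) with $k=2$ and $R=cN^{1/2}=c\sqrt{n/\gamma}$. The condition $R\ge C\sqrt n$ holds once $\kappa$ is below a constant $\kappa_0$, and it is not needed for orthogonal inputs. The corresponding learning rate is a constant times $\kappa^{-1/4}n^{-1/2}$. It tends to zero, so it lies below the cap.

For the upper bound, let $\tau=1$ and $R\ge CN^{1/2}$. We will verify two properties, up to symmetry.

- **(P1)** The entries of $s(1)$ are positive, within a constant factor of each other, and $\gtrsim\omega_1$.
- **(P2)** For each $i$, at least a constant fraction of the neurons have $a_j(1)\le0$ and $z_{ji}(1)\ge1$.

These imply that $\eta$ does not succeed, as follows. Since $\omega_1\ge C^2$, all entries of $s(1)$ are at least $1$ for $C$ large. By Lemma 3, every neuron active at time $2$ has a negative output weight. By (1), the neurons in (P2) have $z_{ji}(2)\ge1$ and $a_j(2)\le-s_i(1)$. So for some constant $c'>0$ and large $n$,
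$$s_i(2)\le-c'Rs_i(1)+\omega_0\le-|s(1)|_1.$$
By Lemma 3 the network is dead at step $3$. Its outputs are all positive at step $1$, all negative at step $2$, and zero afterwards.

Now let $\eta\le\bar\eta$. Then $\omega_0=\gamma\eta/m$ is bounded, so $q_1=\omega_0/N\to0$ and $\iota\omega_0\to0$. Lemma 2 with $t_0=1$ gives (P1).

Since $r$ is not one-signed, (I1) gives an index $i_0$ with $s_{i_0}(0)\ge\omega_0/B$. Consider the neurons with
$$|g_j|\le1,\qquad z_{ji_0}(0)\in[3mB^2,\,3mB^2+1],\qquad z_{ji'}(0)\in[2,3]\quad(i'\ne i_0).\tag{14}$$
By the law of large numbers, they form a constant fraction of all neurons, for every choice of $i_0$ and for either prescribed sign of $g_j$. They satisfy $\langle s(0),u_j(0)\rangle\ge3B\omega_0$. Those with $g_j\le0$ therefore have $a_j(1)\le0$, and $z_j(1)=z_j(0)+O(\iota\omega_0)$. This gives (P2) and proves (b).

### B.3 Many Orthogonal Inputs

If $G=I$, then $K=(1-\frac1\pi)I+\frac1\pi\mathbf 1\mathbf 1^\top$. The limit law of $r$ is therefore that of
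$$\big(\sqrt{2/\pi}\,\xi_0+\sqrt{2-2/\pi}\,\xi_i-y_i\big)_{i\le m},$$
where the $\xi_i$ are independent standard Gaussians. The sum of the entries is Gaussian with standard deviation at least $m\sqrt{2/\pi}$. With probability tending to one as $m\to\infty$, uniformly in the labels, both signs occur among the entries and all entries have size at most $\log m$. So for $m\ge m_0(\delta)$ and large $n$, with probability at least $1-\delta/3$,
$$r\text{ is not one-signed},\qquad\Big|\sum_ir_i\Big|\ge12\max_i|r_i|.\tag{15}$$
On this event $\tau=1$. By B.2 with cap $1$, it remains to verify (P1) and (P2) for all $\eta\ge1$. In this range $\iota/\omega_0\lesssim n^{-1/2}$.

For (P2), fix $i$ and use the neurons in (14) with $g_js_i(0)\le0$. They have $z_{ji}(1)\ge z_{ji}(0)\ge2$ and $a_j(1)\le\iota-3B\omega_0\le0$.

For (P1), fix $i$ and set $\beta=\iota s_i(0)$ and $\psi_\beta(z,g)=\sigma(z-\beta g)\mathbf 1_{z>0}$. By (1),
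$$s_i(1)+b_i=\frac Rn\sum_j\big(\iota g_j-\omega_0\langle r,u_j(0)\rangle\big)\,\psi_\beta(z_{ji}(0),g_j).$$
The function $\psi_\beta/(1+|\beta|)$ is Lipschitz in $\beta/(1+|\beta|)\in[-1,1]$, with constant $|z|+|g|$. So the law of large numbers holds uniformly in $\beta$ for its products with $g_j$ and with each $u_{ji'}(0)$.

For deterministic $\beta$, restricting to $\{\beta g\le0\}$ gives $\mathbb E\psi_\beta\ge(1+|\beta|)/6$. Also $0\le\mathbb E[\sigma(z)\psi_\beta]\le1+|\beta|$ and $\mathbb E\sigma(z)=\pi^{-1/2}$. Since the coordinates of $z_j(0)$ are independent, we obtain, uniformly in $\eta\ge1$,
$$s_i(1)=-\omega_1\,(\mathbb E\psi_\beta)\Big(\pi^{-1/2}\sum_{i'}r_{i'}+\theta_ir_i+o(1)\Big),\qquad|\theta_i|\le6.$$
By (15), (I1) and $\pi^{-1/2}>\frac12$, the bracket has the sign of $\sum_{i'}r_{i'}$ and size of order one. Finally, $\mathbb E\psi_\beta\asymp1+\iota\omega_0$ for every $i$. This gives (P1) and completes the proof. ∎
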